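\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\O}{\mathcal O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\title{Near-Optimal Oracle Complexity of Stackelberg Control\\
in Combinatorial Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader who tunes $k$ parameters of a combinatorial congestion game often has access to the followers' strategies only through a linear minimization oracle (LMO). Masiha, Elahi, Kiyavash and Thiran showed that $\O(k^{7/2}\rho^{-3}\epsilon^{-6})$ exact or subsampled LMO calls suffice to reach a generalized Goldstein stationary point of radius $\rho$ and tolerance $\epsilon$. Under the same assumptions, and for a stronger stationarity measure, we reduce the expected number of calls to $\O(k^{2}\rho^{-3}\epsilon^{-3}\log^2(1/\epsilon))$. The method stops each Frank--Wolfe run at a random time and corrects the bias with a multilevel estimator. We also prove a lower bound that matches this rate up to logarithmic factors, including the factor $k^2$, in an explicit range of parameters and for sufficiently many resources. It holds for all randomized algorithms, even on parallel links with affine costs, and even when the costs and the leader's objective are fully known.
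\end{abstract}

\section{Introduction}

An operator who sets tolls or capacities has to anticipate the equilibrium that users will reach. When users choose paths, trees or tours, computing that equilibrium requires repeated searches for a cheapest strategy. Each search can be expensive. This paper asks how many of them the operator needs.

\paragraph{Problem formulation.}
A parameter $\theta\in\Theta\subseteq\R^k$ determines a convex potential $f(\theta,\cdot)$. Its minimizer $y^\star(\theta)$ over the polytope of feasible loads is the Wardrop equilibrium. The leader seeks a Goldstein stationary point of the Lipschitz hyper-objective $\Phi(\theta)=F(\theta,y^\star(\theta))$. We count calls to the linear minimization oracle (LMO) of the polytope.

\paragraph{Main challenge: accurate equilibria are expensive.}
Frank--Wolfe (FW) needs on the order of $\nu^{-2}$ calls to evaluate $\Phi$ within $\nu$. Finite differences at radius $\rho$ amplify this error, so a stationarity tolerance $\epsilon$ calls for $\nu$ well below $\rho\epsilon$. Paying for such accuracy at every evaluation multiplies two large costs.

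\paragraph{Prior work: inner runs of fixed length.}
Masiha et al.\ \cite[Theorem~5.5]{mekt} analyze a projected zeroth-order method in which all FW runs have the same length. It makes $\O(k^{7/2}\rho^{-3}\epsilon^{-6})$ LMO calls, with no explicit dependence on the number of resources or on the facial structure of the polytope. Buzaglo and Kornowski \cite{bk} have since shown that $\widetilde\O(k\rho^{-1}\epsilon^{-3})$ function evaluations suffice for constrained Lipschitz problems. Supplying those evaluations by fixed-length runs, with the bias estimate \eqref{eq:gradient} below, would cost $\widetilde\O(k^2\rho^{-3}\epsilon^{-5})$ LMO calls. Appendix~\ref{app:related} covers other related results.

\paragraph{Our approach: inner runs of random length.}
The mean-square error of FW is inversely proportional to its cost. At this rate, multilevel Monte Carlo attains the bias of a long run for nearly the expected cost of a short one, as Asi et al.\ \cite{asi} observed for stochastic convex solvers. We combine that idea with the outer loop of \cite{bk}. Most of our technical work goes into showing that the combination is nearly optimal. For this we hide a Lipschitz function in the strategy set of a game, in such a way that an LMO call reveals about as much as one evaluation with constant noise.

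\paragraph{Contributions.}
\begin{itemize}
\item We lower the expected number of LMO calls to $\widetilde\O(k^2\rho^{-3}\epsilon^{-3})$, keeping the assumptions and the inner solver of \cite{mekt} (Theorem~\ref{thm:upper}). The output meets their stationarity criterion for every stepsize at once.
\item We prove a lower bound that matches this rate up to logarithms in an explicit parameter range (Theorem~\ref{thm:lower}).
\item We give a general reduction from noisy function evaluations to LMO calls in congestion games (Proposition~\ref{prop:embed}).
\end{itemize}

Section~\ref{sec:setting} sets up the model, Section~\ref{sec:algorithm} describes the method, and Section~\ref{sec:theory} states the guarantees. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Problem Setting}\label{sec:setting}

We use the model of \cite{mekt}. Norms are Euclidean unless indicated, and $\mathbb B$ is the closed unit ball.

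\subsection{Bilevel Model of a Combinatorial Congestion Game}

A unit mass of followers chooses among strategies $\mathcal S\subseteq2^{[n]}$. The feasible loads form the polytope $\mathcal C=\conv\{\mathbf 1_S:S\in\mathcal S\}$, of diameter $D$. Resource $i$ costs $c_i(y_i;\theta)$, and
\[
f(\theta,y)=\sum_{i=1}^n\int_0^{y_i}c_i(u;\theta)\,du,\qquad
y^\star(\theta)=\arg\min_{y\in\mathcal C}f(\theta,y),\qquad
\Phi(\theta)=F(\theta,y^\star(\theta)).
\]
The set $\Theta$ is closed and convex. Both the Goldstein subdifferential and two-point estimators involve points outside $\Theta$. We therefore state the assumptions on an open convex set $\Theta^+\supseteq\Theta+\rho\mathbb B$.

\begin{assumption}[Regularity and quadratic growth]\label{ass:regular}
The following hold for $\theta\in\Theta^+$ and $y\in\mathcal C$.
\begin{enumerate}
\item Each $c_i$ is continuous and strictly increasing in the load, and continuously differentiable in $\theta$.
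\item $f(\theta,y)-f(\theta,y^\star(\theta))\ge\frac\alpha2\|y-y^\star(\theta)\|^2$ whenever $\|y-y^\star(\theta)\|\le r$, where $\alpha,r>0$.
\item $\nabla_yf$ and $F$ are Lipschitz for the metric $\|\theta-\theta'\|+\|y-y'\|$, with constants $L_{f,2}$ and $L_{F,1}$.
\end{enumerate}
\end{assumption}

Then $\Phi$ is Lipschitz \cite[Lemma~2.6]{mekt}. Let $L_\Phi>0$ be any known Lipschitz constant of $\Phi$ on $\Theta^+$. For a starting point $\theta_0\in\Theta$, let $\Delta_\Phi<\infty$ be a known upper bound on $\Phi(\theta_0)-\inf_\Theta\Phi+2\rho L_\Phi$.

\subsection{Exact and Subsampled Oracles}

Given $g\in\R^n$, the exact LMO returns a minimizer of $\langle g,\mathbf 1_S\rangle$ over $\mathcal S$. The subsampled LMO minimizes over $m$ freshly sampled strategies. An FW step calls the oracle at $\nabla_yf(\theta,y_t)$ and performs a line search toward the answer.

\begin{assumption}[Optimizer hits and initialization]\label{ass:oracle}
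Conditionally on the past, each oracle call of FW returns an exact minimizer with probability at least $\kappa_m>0$. The initial gap $f(\theta,y_0)-f(\theta,y^\star(\theta))$ is at most $\bar\Delta_0$, uniformly in $\theta$.
\end{assumption}

The first condition follows from \cite[Assumption~5.2]{mekt}, and the exact LMO has $\kappa_m=1$. Set
\[
A=\frac{L_{f,2}D^2\max\{1,D/r\}}{\alpha\kappa_m},\qquad
\bar T_0=\Big\lceil\frac1{\kappa_m}\log\Big(1+\frac{2\bar\Delta_0}{L_{f,2}D^2}\Big)\Big\rceil .
\]

\begin{prop}[{FW error; \cite[Theorem~5.4 and Step~5 of its proof]{mekt}}]\label{prop:fw}
Under Assumptions~\ref{ass:regular} and~\ref{ass:oracle}, the FW iterates satisfy
$\E\|y_T-y^\star(\theta)\|^2\le4A/(T-\bar T_0+1)$ for all $T\ge\bar T_0$.
\end{prop}

\subsection{Stationarity Measure}

Let $\partial_\rho\Phi(\theta)$ be the convex hull of the Clarke subgradients of $\Phi$ on $\theta+\rho\mathbb B$, and let $N_\Theta$ be the normal cone. Following \cite{bk}, we use the residual
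\[
\mathcal R_\rho(\theta)=\dist\big(0,\ \partial_\rho\Phi(\theta)+N_\Theta(\theta)\big).
\]
In \cite{mekt}, $\theta$ is an $(\epsilon,\rho,\eta)$-generalized Goldstein stationary point (GGSP) if $\|G_\Theta(\theta,g;\eta)\|\le\epsilon$ for some $g\in\partial_\rho\Phi(\theta)$, where $G_\Theta(\theta,g;\eta)=\eta^{-1}(\theta-\Pi_\Theta(\theta-\eta g))$. Every $v\in N_\Theta(\theta)$ satisfies $\theta=\Pi_\Theta(\theta+\eta v)$. Since projections are nonexpansive,
\begin{equation}\label{eq:ggsp}
\min_{g\in\partial_\rho\Phi(\theta)}\|G_\Theta(\theta,g;\eta)\|\le\mathcal R_\rho(\theta)\qquad\text{for every }\eta>0 .
\end{equation}

\section{Multilevel Algorithm for Stackelberg Control}\label{sec:algorithm}

The method has $K$ epochs of $B$ steps each, and uses $J\ge1$ refinement levels. Its other parameters are
\[
h=\frac\rho3,\qquad
\gamma=\frac{h}{L_\Phi\sqrt{6kB}},\qquad
b=\Big\lceil\frac{504\,JkAL_{F,1}^2}{\rho^2L_\Phi^2}\Big\rceil,\qquad
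T_l=\bar T_0+2^lb .
\]

\subsection{Inner Loop: Frank--Wolfe with a Random Horizon}

Let $X_l=F(\theta,y_{T_l})$ along one FW run. Algorithm~\ref{alg:inner} samples one term of the telescoping sum $X_J=X_0+\sum_{l=1}^J(X_l-X_{l-1})$. Every call uses fresh randomness.

\begin{algorithm}[ht]
\caption{\textsc{ML-Value}$(\theta)$: multilevel estimate of $\Phi(\theta)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE draw $\ell$ with $\Pr(\ell=l)=2^{-l}$ for $1\le l\le J$ and $\Pr(\ell=0)=2^{-J}$
\STATE run FW on $f(\theta,\cdot)$ for $T_\ell$ steps
\STATE \textbf{return} $X_0$ if $\ell=0$, and $X_0+2^\ell(X_\ell-X_{\ell-1})$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Outer Loop: Local Online Updates on $\Theta$}

Algorithm~\ref{alg:outer} follows the constrained online-to-nonconvex conversion of \cite{bk}, which builds on \cite{cmo}. We change the output rule to a linear minimization over a local piece of $\Theta$. This avoids the repeated runs used in \cite{bk} and does not involve the followers' oracle.

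\begin{algorithm}[ht]
\caption{\textsc{ML-Stackelberg}}\label{alg:outer}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,K-1$}
\STATE $x_1:=\theta_t$
\FOR{$i=1,\dots,B$}
\STATE draw $s_i$ uniformly from $[0,1]$ and $u_i$ uniformly from the unit sphere
\STATE $z_i:=\theta_t+s_i(x_i-\theta_t)$
\STATE $g_i:=\frac k{2h}\big(\textsc{ML-Value}(z_i+hu_i)-\textsc{ML-Value}(z_i-hu_i)\big)u_i$
\STATE $x_{i+1}:=\Pi_{\theta_t+h\mathbb B}\big(\Pi_\Theta(x_i-\gamma g_i)\big)$
\ENDFOR
\STATE $\bar g_t:=\frac1B\sum_{i=1}^Bg_i$; draw $\theta_{t+1}$ uniformly from $x_1,\dots,x_B$
\ENDFOR
\STATE draw $t$ uniformly from $\{0,\dots,K-1\}$
\STATE \textbf{return} a minimizer $\widehat\theta$ of $\langle\bar g_t,\cdot\rangle$ over $\Theta\cap(\theta_t+h\mathbb B)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Inner Loop: Bias, Variance and Cost}

\begin{lem}[Accuracy of \textsc{ML-Value}]\label{lem:ml}
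Under Assumptions~\ref{ass:regular} and~\ref{ass:oracle}, the output $V$ of Algorithm~\ref{alg:inner} satisfies
\[
|\E V-\Phi(\theta)|\le\frac{hL_\Phi}{\sqrt k}\,2^{-J/2},\qquad
\E\big(V-\Phi(\theta)\big)^2\le\frac{h^2L_\Phi^2}{k}.
\]
It makes at most $\bar T_0+(J+1)b$ LMO calls in expectation.
\end{lem}

\subsection{Outer Loop: Convergence to a Goldstein Stationary Point}

\begin{thm}[Convergence of \textsc{ML-Stackelberg}]\label{thm:upper}
Under Assumptions~\ref{ass:regular} and~\ref{ass:oracle},
\begin{equation}\label{eq:main}
\E\,\mathcal R_\rho(\widehat\theta)\le\frac{3\Delta_\Phi}{\rho K}+5L_\Phi\sqrt{\frac kB}+2L_\Phi2^{-J/2}.
\end{equation}
For $0<\epsilon\le L_\Phi$, take $K=\lceil9\Delta_\Phi/(\rho\epsilon)\rceil$, $B=\lceil225kL_\Phi^2/\epsilon^2\rceil$ and $J=\lceil2\log_2(6L_\Phi/\epsilon)\rceil$. Then $\E\,\mathcal R_\rho(\widehat\theta)\le\epsilon$, so $\widehat\theta$ is an $(\epsilon,\rho,\eta)$-GGSP in expectation for every $\eta>0$. The expected number of LMO calls is
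\begin{equation}\label{eq:cost}
\O\!\left(\frac{k^2AL_{F,1}^2\Delta_\Phi}{\rho^3\epsilon^3}\,J^2+\frac{kL_\Phi^2\Delta_\Phi}{\rho\epsilon^3}\,(\bar T_0+J)\right).
\end{equation}
\end{thm}

Both results are proved in Appendix~\ref{app:upper}.

\paragraph{Total oracle complexity.}
In the same notation, and for small $\epsilon$, the bound of \cite{mekt} reads
\[
\O\!\left(\frac{k^{7/2}AL_{F,1}^2L_\Phi^3\Delta_\Phi}{\rho^3\epsilon^6}+\frac{k^{3/2}L_\Phi^3\Delta_\Phi}{\rho\epsilon^4}\,\bar T_0\right).
\]
The leading term in \eqref{eq:cost} is smaller by the factor $k^{3/2}(L_\Phi/\epsilon)^3/J^2$. The same saving applies to inner gradients and to sampled strategies. The method evaluates $F$ only $\O(kL_\Phi^2\Delta_\Phi\rho^{-1}\epsilon^{-3})$ times.

\subsection{Lower Bound: The Number of LMO Calls Is Nearly Optimal}

We now give the algorithm complete knowledge of the costs and of $F$, together with unlimited computation. Only $\mathcal S$ is unknown. The algorithm may call the exact LMO at arbitrary weight vectors, and the oracle breaks ties in a fixed order.

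\begin{thm}[Lower bound on LMO calls]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $0<\rho\le1$ and $\epsilon>0$, and suppose that
\begin{equation}\label{eq:range}
k\ge C\log\frac1{\rho\epsilon},\qquad C\rho\epsilon\le\Delta\le\rho k^{-7}.
\end{equation}
Let $\Theta=\R^k$ and $\theta_0=0$. There are a resource set, costs affine in the load, an objective $F$, and a random family $\mathcal S$ of singleton strategies such that:
\begin{enumerate}
\item Every realization satisfies Assumption~\ref{ass:regular} with $\alpha=L_{f,2}=L_{F,1}=1$ and $r=D=\sqrt2$. Its hyper-objective is $(\Delta/\rho)$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Delta$.
\item Every randomized algorithm with $\Pr(\mathcal R_\rho(\widehat\theta)\le\epsilon)\ge1/2$ makes, in expectation, at least
\[
\frac{c\,k^2\Delta}{\rho^3\epsilon^3\log^4(1/(\rho\epsilon))}
\]
LMO calls.
\end{enumerate}
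\end{thm}

By Markov's inequality, the bound also applies to algorithms with $\E\,\mathcal R_\rho(\widehat\theta)\le\epsilon/2$. Since $\Theta=\R^k$, the residual and the GGSP measure coincide. On these games we may take $A=2$, $\bar T_0=1$, $L_\Phi=\Delta/\rho$ and $\Delta_\Phi=3\Delta$. Then \eqref{eq:cost} exceeds the lower bound by a factor $\O(\log^6(1/(\rho\epsilon)))$. Choosing $k$ logarithmic and $\Delta=\rho k^{-7}$ shows that the exponent $3$ of $1/\epsilon$ is optimal for each fixed $\rho\le1$, among bounds polynomial in $k$ and independent of $n$.

\begin{rmk}[Scope]
The hard games have a nonsmooth $F$ and very many resources. Theorem~\ref{thm:lower} does not exclude better rates for smooth $F$, or rates that grow with $n$. It does not establish optimality outside \eqref{eq:range}, or in $\kappa_m$ and $L_{f,2}/\alpha$. The upper bound does not require \eqref{eq:range}.
\end{rmk}

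\paragraph{Our idea: pass through noisy evaluations.}
Let $\mathcal F$ be a finite indexed family of functions on $\R^k$, and draw $\phi\in\mathcal F$ from a prior. A \emph{noisy oracle} answers a query $(\theta,s)$, where $0<s\le1$, with a fresh random value $Y$. The law of $Y$ depends only on $(\phi,\theta,s)$ and satisfies
\begin{equation}\label{eq:noise}
\Pr\big(|Y-\phi(\theta)|>us\big)\le4e^{-u^2/2}\qquad(u>0).
\end{equation}
The \emph{price} of the query is $s^{-2}$. We call $\mathcal F$ \emph{admissible} if its members are $k^{-7}$-Lipschitz, differ from each other by at most $k^{-7}$ everywhere, and coincide outside a bounded set.

\begin{prop}[Hardness with noisy evaluations]\label{prop:noisy}
Under the hypotheses of Theorem~\ref{thm:lower}, there are an admissible family with $\log_2|\mathcal F|\le(\rho\epsilon)^{-6}$, a prior and a noisy oracle with the following properties. Every $\phi\in\mathcal F$ is $(\Delta/\rho)$-Lipschitz and has $\phi(0)-\inf\phi\le\Delta$. An algorithm of total price at most $c_1k^2\Delta(\rho\epsilon)^{-3}$ finds a point with $\dist(0,\partial_\rho\phi(\theta))\le\epsilon$ with probability at most $1/50$. Here $c_1\in(0,1]$ is universal.
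\end{prop}

\begin{prop}[Embedding into a congestion game]\label{prop:embed}
Let $k$ exceed a universal constant, and let $I\le k$ be an integer. Let $\mathcal F$ be admissible, with a prior and a noisy oracle, and suppose that $\max\{k^3,\log_2|\mathcal F|\}\le4^I$. There are fixed resources, affine costs and an objective $F$, and a family $\mathcal S$ of singletons drawn jointly with $\phi$, such that:
\begin{enumerate}
\item Assumption~\ref{ass:regular} holds with $\alpha=L_{f,2}=L_{F,1}=1$ and $r=D=\sqrt2$, and $\Phi=\phi$ on $\R^k$.
\item An algorithm making at most $Q\le4^I$ LMO calls can be simulated with the noisy oracle at total price at most $C_1I^4Q$, where $C_1$ is universal. Under a coupling with the same $\phi$, the two outputs agree with probability at least $9/10$.
\end{enumerate}
\end{prop}

Appendix~\ref{app:lower} proves the two propositions and deduces Theorem~\ref{thm:lower}.

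\appendix
\section{Related Work}\label{app:related}

\paragraph{Zeroth-order and bilevel methods.}
The rate $\O(k\rho^{-1}\epsilon^{-3})$ for function evaluations is due to \cite{ks} without constraints and, up to a logarithm, to \cite{bk} with constraints. Kornowski et al.\ \cite{kpwzs} obtain a similar count of gradient calls for bilevel problems whose lower-level linear constraints are given explicitly. Linearly convergent FW variants \cite{lj,kpa} also make accurate evaluations cheap, but their rates involve geometric condition numbers of the polytope.

\paragraph{Bias reduction.}
Algorithm~\ref{alg:inner} is a randomized multilevel estimator \cite{giles,rg}, in essentially the form used in \cite{asi}. We apply it to values of $F$, because $F$ is nonlinear and unbiased loads would not suffice. The factor $\sqrt k$ relating value bias to gradient bias is familiar from approximately convex optimization \cite{rl}.

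\paragraph{Lower bounds.}
The classical LMO lower bounds \cite{jaggi,lan} concern a single convex problem. Recent joint bounds in dimension and accuracy \cite{zhang,xy} count evaluations of Lipschitz sample functions and are linear in the dimension. Proposition~\ref{prop:noisy} shares their plan of chaining estimation tasks. It also draws on hidden paths \cite{aldous,vavasis} and on the quadratic dimension cost of noisy convex optimization \cite{bandit}.

\paragraph{Ingredients of the embedding.}
Proposition~\ref{prop:embed} uses polynomial secret sharing \cite{secret}, secret sharing from random codes \cite{codes}, partitions with truncated memoryless radii \cite{ls,bartal}, and Lipschitz extension \cite{mcshane}.

\section{Proofs of the Upper Bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:ml}}

\begin{proof}
Consider an FW run of length $T_J$, independent of $\ell$. Put $\upsilon=4AL_{F,1}^2/b$, so that $\upsilon\le h^2L_\Phi^2/(14Jk)$. Proposition~\ref{prop:fw} gives $\E(X_l-\Phi(\theta))^2\le2^{-l}\upsilon$, and therefore $\E(X_l-X_{l-1})^2\le6\cdot2^{-l}\upsilon$.

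By telescoping, $\E V=\E X_J$, so the bias is at most $(2^{-J}\upsilon)^{1/2}$. Moreover,
\[
\E(V-\Phi(\theta))^2\le2\upsilon+2\sum_{l=1}^J2^l\,\E(X_l-X_{l-1})^2\le(2+12J)\upsilon\le\frac{h^2L_\Phi^2}k .
\]
The expected length of the run is $\bar T_0+(J+2^{-J})b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Write $L=L_\Phi$ and $\Phi_h(z)=\E\,\Phi(z+hv)$, with $v$ uniform in $\mathbb B$. We use the following standard facts at points $z\in\Theta$; see \cite{lzj}. The function $\Phi_h$ is continuously differentiable, $|\Phi_h(z)-\Phi(z)|\le hL$, and $\nabla\Phi_h(z)\in\partial_h\Phi(z)$. For $u$ uniform on the sphere, the vector
$g^\circ=\frac k{2h}(\Phi(z+hu)-\Phi(z-hu))u$ has mean $\nabla\Phi_h(z)$.

\paragraph{Step 1: moments of the gradient estimate.}
For $k\ge2$, the Poincar\'e inequality on the sphere bounds the variance of $\Phi(z+hu)$ by $h^2L^2/(k-1)$. Hence $\E\|g^\circ\|^2\le2kL^2$. This also holds for $k=1$, where $|g^\circ|\le L$.

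For every unit vector $v$ we have $\E|\langle u,v\rangle|\le k^{-1/2}$. A value bias of at most $\nu$ thus shifts the mean of the gradient estimate by at most $\sqrt k\,\nu/h$. By Lemma~\ref{lem:ml}, conditionally on $z_i$ and the past,
\begin{equation}\label{eq:gradient}
\|\E g_i-\nabla\Phi_h(z_i)\|\le\beta:=L2^{-J/2},\qquad
\E\|g_i\|^2\le2\cdot2kL^2+2kL^2=:\sigma^2 .
\end{equation}

\paragraph{Step 2: progress in one epoch.}
Let $U=\Theta\cap(\theta_t+h\mathbb B)$ and $\mathrm{gap}_t=\max_{x\in U}\langle\bar g_t,\theta_t-x\rangle$. The second projection in the update moves toward $\theta_t\in\Theta$, so all $x_i$ lie in $U$. Neither projection increases the distance to a point $x\in U$. Expanding $\|x_i-\gamma g_i-x\|^2$ and summing over $i$ gives
\[
\frac1B\sum_i\langle g_i,x_i-\theta_t\rangle+\mathrm{gap}_t\le\frac{h^2}{2\gamma B}+\frac\gamma{2B}\sum_i\|g_i\|^2 .
\]
The right side has expectation at most $h\sigma/\sqrt B$. Averaging over $s_i$ and using \eqref{eq:gradient},
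\[
\E[\Phi_h(x_i)-\Phi_h(\theta_t)]=\E\langle\nabla\Phi_h(z_i),x_i-\theta_t\rangle\le\E\langle g_i,x_i-\theta_t\rangle+\beta h .
\]
Consequently,
\begin{equation}\label{eq:gap}
\E\,\mathrm{gap}_t\le\E[\Phi_h(\theta_t)-\Phi_h(\theta_{t+1})]+h\big(\sigma/\sqrt B+\beta\big).
\end{equation}

\paragraph{Step 3: from the gap to the residual.}
Let $\widehat\theta_t$ minimize $\langle\bar g_t,\cdot\rangle$ over $U$. The interior of the ball meets $\Theta$, so the optimality condition reads
\[
-\bar g_t=v+\lambda(\widehat\theta_t-\theta_t),\qquad v\in N_\Theta(\widehat\theta_t),\quad\lambda\ge0,
\]
where $\lambda=0$ unless $\|\widehat\theta_t-\theta_t\|=h$. Taking the inner product with $\widehat\theta_t-\theta_t$ yields $\mathrm{gap}_t\ge\lambda h^2$. Hence $\|\bar g_t+v\|\le\mathrm{gap}_t/h$.

All $z_i$ are within $2h$ of $\widehat\theta_t$, so $g_t^\star=\frac1B\sum_i\nabla\Phi_h(z_i)$ lies in $\partial_\rho\Phi(\widehat\theta_t)$. By \eqref{eq:gradient} and orthogonality of martingale differences, $\E\|\bar g_t-g_t^\star\|\le\beta+\sigma/\sqrt B$. Therefore
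\[
\E\,\mathcal R_\rho(\widehat\theta_t)\le\E\,\mathrm{gap}_t/h+\beta+\sigma/\sqrt B .
\]

\paragraph{Step 4: summation and cost.}
Insert \eqref{eq:gap} and average over $t$. The telescoping sum is at most $\Delta_\Phi$, and $2\sigma\le5L\sqrt k$. This proves \eqref{eq:main}. The stated parameters make each of its terms at most $\epsilon/3$, and \eqref{eq:ggsp} gives the GGSP claim. The expected number of LMO calls is at most $2KB(\bar T_0+(J+1)b)$, which gives \eqref{eq:cost}.
\end{proof}

\section{Proofs of the Lower Bound}\label{app:lower}

Condition \eqref{eq:range} implies $\rho\epsilon\le k^{-7}/C$ and $k\ge C\log C$. By enlarging $C$, we may assume that $k$ exceeds any given universal constant.

\subsection{Auxiliary Lemmas}

\begin{lem}[Robust secret sharing]\label{lem:code}
For even $M\ge100$, there is a randomized encoding of messages of a fixed length of at most $M/4$ bits into $\{0,1\}^M$ with two properties. Encodings of different messages always differ in more than $M/100$ positions. For every message, any $\lfloor M/100\rfloor$ positions are independent fair bits.
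\end{lem}

\begin{proof}
Over $\mathbb F_2$, encode $x$ as $G_1x+G_2\xi$, with $\xi$ uniform in $\mathbb F_2^{M/2}$. Choose the two matrices uniformly at random. At most $2^{M/10}$ words have weight at most $M/100$. So the probability that some nonzero $(x,\xi)$ is mapped to such a word is at most $2^{3M/4+M/10-M}$. The probability that some set of at most $M/100$ rows of $G_2$ is linearly dependent is at most $2^{M/10-M/2}$. These sum to less than one. Fix matrices that avoid both events.
\end{proof}

Let $p=4k$. For $i\in[p]$, \emph{grid $i$ of width $w$} partitions $\R^k$ into half-open cubes, called cells, with vertices in $(w\mathbb Z+wi/p)^k$. The \emph{depth} of a point in its cell is its $\ell_\infty$ distance to the boundary. A cell is \emph{deep at $\theta$} if it contains $\theta$ at depth at least $w/(2p)$.

\begin{lem}[Shifted grids]\label{lem:grid}
For every $\theta$, at least $3k$ of the $p$ grids have a cell that is deep at $\theta$.
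\end{lem}

\begin{proof}
Each of the $k$ coordinates of $\theta$ is at distance less than $w/(2p)$ from $w\mathbb Z+wi/p$ for at most one $i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noisy}}

\begin{proof}
We build a descending chain of cones. The apex of each cone is hidden in the base of the previous one, and locating it takes noisy queries of total price $\Omega(k^2)$. We work at unit scale until Step~6.

\paragraph{Step 1: the cones.}
Write $\theta=(t,x)\in\R\times\R^{k'}$, where $k'=k-1$, and fix $a=10^{-7}$. Let $v_1,\dots,v_N\in\R^{k'}$ have norm at most $2$. Set $v_0=0$ and $P_0=0$. For $1\le j\le N$, define
\[
O_j=(j,100v_{j-1}),\qquad P_j=O_j+(0,v_j),
\]
\[
\mathcal T_j=\big\{(1-\tau)P_{j-1}+\tau(O_j+(0,u)):\ 0\le\tau\le1,\ \|u\|\le3\big\},
\]
and let $d_j(\theta)=\dist(\theta,\mathcal T_j)$. The convex set $\mathcal T_j$ contains $P_{j-1}$ and $P_j$, lies in the slab $j-1\le t\le j$, and has diameter at most $406$. It depends only on $v_1,\dots,v_{j-1}$. If $d_j(\theta)\le1$, then $\|x\|\le204$. We need two geometric facts.

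\smallskip\noindent
(G1) \emph{If $j\ge2$, $d_j(\theta)\le3a$ and $t\le j-1+a$, then $d_{j-1}(\theta)\le a$.}

The nearest point of $\mathcal T_j$ has $\tau\le4a$, so $\|\theta-P_{j-1}\|\le10^{-3}$. Write $\min\{t,j-1\}=j-1-\zeta$, where $0\le\zeta\le10^{-3}$. At this height, the section of $\mathcal T_{j-1}$ is a ball of radius $3(1-\zeta)$ whose center is within $406\zeta$ of $100v_{j-2}$. Since $\|x-100v_{j-2}\|\le2+10^{-3}$, this ball contains $x$.

\smallskip\noindent
(G2) \emph{Let $1\le j<N$, and let $\tau$ be the projection of $t-j$ onto $[0,1]$. If $d_{j+1}(\theta)\le3a$, then}
\[
\|v_j-z_j(\theta)\|\le0.04,\qquad\text{where }z_j(\theta)=\frac{x-100(1-\tau)v_{j-1}}{1+99\tau}.
\]
The nearest point of $\mathcal T_{j+1}$ has a parameter within $3a$ of $\tau$. Hence $x$ is within $10^{-3}$ of $100(1-\tau)v_{j-1}+(1+99\tau)v_j+\tau u$ for some $\|u\|\le3$. Now use $3\tau/(1+99\tau)\le0.03$.

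\paragraph{Step 2: the function.}
Let $\Gamma=10^5$ and
\[
q_j(\theta)=\tfrac12\|\theta-O_j\|^2-\langle v_j,x\rangle=q_j(P_j)+\tfrac12\|\theta-P_j\|^2 .
\]
Then $q_j\ge-\Gamma$ everywhere, and $q_j\le\Gamma$ where $d_j\le1$. Define the convex functions
\[
\psi_0=|t|+\frac{a\|x\|}{408},\qquad
\psi_j=q_j-11\Gamma j+\frac{8\Gamma}a\,d_j+\frac{20\Gamma N}a\,(d_j-a)_+ ,
\]
and let $\psi=\min_{0\le j\le N}\psi_j$. An index is \emph{active} at a point if it attains this minimum there. For $j\ge1$:

\smallskip\noindent
(P1) If $d_j\le a$, no index $i<j$ is active. Indeed, $\psi_j\le9\Gamma-11\Gamma j<-\Gamma-11\Gamma(j-1)\le\psi_i$.

\smallskip\noindent
(P2) If $d_j\ge2a$, then $j$ is not active. Indeed, $\psi_j\ge8\Gamma N+2d_j>N+1+2d_j\ge\psi_0$.

\smallskip
It follows that $\psi$ is $\O(N)$-Lipschitz, that $0\le\psi_0-\psi\le\O(N)$, and that $\psi(0)-\inf\psi=\O(N)$. Outside $[-1,N+1]\times204\mathbb B$ we have $\psi=\psi_0$.

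\paragraph{Step 3: stationary points lie near the last cone.}
We claim that there are universal constants $c_0>0$ and $0<\rho_0\le a/4$ such that
\begin{equation}\label{eq:end}
d_N(\theta)>3a\quad\Longrightarrow\quad\dist(0,\partial_{\rho_0}\psi(\theta))\ge c_0 .
\end{equation}
The Clarke subdifferential of a finite minimum lies in the convex hull of the subdifferentials of the active functions \cite[Proposition~2.3.12]{clarke}. Let $W=\theta+\rho_0\mathbb B$, and let $j$ be the largest index active somewhere in $W$. By (P2), $j<N$.

Suppose first that $j=0$. Then (P1) gives $\|\theta\|>a$, so $|t|>\rho_0$ or $\|x\|\ge3\rho_0$. In the first case, all subgradients on $W$ have the same first coordinate $\pm1$. In the second, they all have inner product at least $a/816$ with $(0,x/\|x\|)$. Either way, \eqref{eq:end} holds.

Now let $j\ge1$. We find $P\in\{P_{j-1},P_j\}$ and a universal $c'>0$ such that
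\begin{equation}\label{eq:descent}
\psi_i(P+e)-\psi_i(\theta+e)\le-c'\quad\text{whenever $\|e\|\le\rho_0$ and $i$ is active at $\theta+e$.}
\end{equation}
By convexity, every $g\in\partial_{\rho_0}\psi(\theta)$ then satisfies $\langle g,P-\theta\rangle\le-c'$. Since $\|P-\theta\|\le407$, this gives \eqref{eq:end}.

If an index $1\le i<N$ is active at $\theta+e$, then (P1) gives $\|\theta+e-P_i\|\ge d_{i+1}(\theta+e)>a$. Hence
\begin{equation}\label{eq:forward}
\psi_i(P_i+e)-\psi_i(\theta+e)\le\rho_0^2/2+8\Gamma\rho_0/a-a^2/2 .
\end{equation}
If $j$ is the only index active in $W$, take $P=P_j$ and use \eqref{eq:forward}.

Otherwise take $P=P_{j-1}$. By (P1) and (P2), we have $a/2\le d_j\le3a$ throughout $W$, and only $0$, $j-1$ and $j$ can be active. We bound the left side of \eqref{eq:descent} in each case.
\begin{itemize}
\item For $i=j$, it is at most $2\Gamma+8\Gamma\rho_0/a-4\Gamma$.
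\item For $i=j-1\ge1$, use \eqref{eq:forward}.
\item For $i=0$ and $j=1$, we have $P=0$ and $\|\theta+e\|>a$. The bound is $2\rho_0-a^2/408$.
\item For $i=0$ and $j\ge2$, (P1) gives $d_{j-1}(\theta+e)>a$. By (G1), the first coordinate of $\theta+e$ exceeds $j-1+a$. Since $\psi_0(P)\le j-1+a/2$, the bound is $2\rho_0-a/2$.
\end{itemize}
All these bounds are negative once $\rho_0$ is a sufficiently small universal constant.

\paragraph{Step 4: the prior and the oracle.}
Fix a $(100k')^{-1}$-net of the ball of radius $2$ in $\R^{k'}$, with at most $(500k)^k$ points. Let $\xi_1,\dots,\xi_N$ be independent Gaussian vectors with mean zero and covariance $\mathrm{Id}/k'$. Let $v_j$ be a net point nearest to $\xi_j$. The event $\|\xi_j\|>2$ has probability at most $e^{-k'/2}$. Outside it, $\|v_j-\xi_j\|\le(100k')^{-1}$.

On a query $(\theta,s)$ with $s>0$, the oracle draws independent standard Gaussians $Z_j$ and returns
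\[
\min\Big(\{\psi_0(\theta)\}\cup\{\psi_j(\theta)-sZ_j:\ d_j(\theta)\le2a\}\Big).
\]
At most two indices have $d_j(\theta)\le2a$. Together with (P2), this gives \eqref{eq:noise}. We \emph{charge} the price $s^{-2}$ to each of these indices.

\paragraph{Step 5: each cone is expensive.}
Put $\Lambda=(k'/204)^2$ and assume $N\ge2$. Consider an algorithm that makes at most $H$ queries, of total price at most $(N-1)\Lambda/4$. Say that it \emph{succeeds} if its output has $d_N\le3a$. We claim that, if $k$ is at least a large universal multiple of $\log(N(H+1))$, then
\begin{equation}\label{eq:stage}
\Pr(\text{success, and index $j$ is charged at most }\Lambda)\le1/100\qquad(1\le j<N).
\end{equation}

Fix $j$. Define a truncated run by deleting all indices above $j$ from the oracle and stopping before the charge of $j$ would exceed $\Lambda$. Couple it with the original run through the same randomness. On the event in \eqref{eq:stage}, the two runs agree until they first propose a query or output within $3a$ of some $\mathcal T_i$ with $i>j$, and such a point is proposed. It suffices to bound the probability that the truncated run proposes such a point.

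Given $v_1,\dots,v_{j-1}$, the truncated run can be simulated from observations $\langle v_j,x\rangle+sZ$ with $\|x\|\le204$ and $\sum s^{-2}\le\Lambda$. Replace $v_j$ by $\xi_j$ in these observations. Condition on all the $\xi_i$, and suppose $\|\xi_j\|\le2$. By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most
\[
\tfrac12\Lambda\cdot204^2\,\|v_j-\xi_j\|^2\le\tfrac12\,10^{-4}.
\]
By Pinsker's inequality, the replacement changes probabilities by at most $1/200+e^{-k'/2}$.

After the replacement, the posterior of $\xi_j$ given the whole transcript is Gaussian. Its precision matrix is $k'\mathrm{Id}+\sum s^{-2}xx^\top$, of trace at most $2k'^2$. By the arithmetic--geometric mean inequality, its density is at most $(k'/\pi)^{k'/2}$. A ball of radius $1/20$ has volume at most $(2\pi e/k')^{k'/2}20^{-k'}$, and so has posterior probability at most $e^{-k'}$. For $i>j$, the same bound holds for $\xi_i$, which is independent of the transcript and of $v_{i-1}$ jointly.

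By (G2), a proposed point within $3a$ of $\mathcal T_{i+1}$ forces $\|\xi_i\|>2$ or $\|\xi_i-z_i(\theta)\|\le1/20$. A union bound over $i\ge j$ and the proposed points bounds the probability in \eqref{eq:stage} by
\[
1/200+(N+1)e^{-k'/2}+N(H+1)e^{-k'}\le1/100 .
\]

The charges sum to at most $(N-1)\Lambda/2$. So in every run, at least half of the indices $1\le j<N$ are charged at most $\Lambda$. Averaging \eqref{eq:stage} over $j$ shows that the success probability is at most $1/50$.

\paragraph{Step 6: rescaling.}
Let $\lambda=2\rho\epsilon/(c_0\rho_0)$ and $\phi(\theta)=\lambda\psi(\rho_0\theta/\rho)$. Take $N=\lfloor c''\Delta/\lambda\rfloor$ for a small universal $c''$. Then $N\ge2$ when $C$ is large. By Step~2, the functions $\phi$ are $(\Delta/\rho)$-Lipschitz, differ by at most $\Delta$, have initial gap at most $\Delta$, and coincide outside a bounded set. By \eqref{eq:range} they form an admissible family, and $\log_2|\mathcal F|\le Nk\log_2(500k)\le(\rho\epsilon)^{-6}$.

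By \eqref{eq:end}, an output with $\dist(0,\partial_\rho\phi)\le\epsilon$ is a success. Noise $s$ for $\phi$ corresponds to noise $s/\lambda$ for $\psi$. The budget in Step~5 therefore becomes $(N-1)\Lambda/(4\lambda^2)\ge c_1k^2\Delta(\rho\epsilon)^{-3}$ for a universal $c_1\in(0,1]$. Each query to $\phi$ has price at least one, so $H\le(\rho\epsilon)^{-3}$. Since also $N\le(\rho\epsilon)^{-1}$, the condition on $k$ in Step~5 follows from \eqref{eq:range}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:embed}}

\begin{proof}
The equilibrium at $\theta$ must determine $\phi(\theta)$ in a Lipschitz way, while a few strategies must reveal almost nothing. At each accuracy level we use cells of three sizes. Coarse cells carry noisy values of $\phi$. Each medium cell copies one of these values. Fine cells store secret shares of the copies.

Let $\chi=k^{-7}$, and let $X$ be a bounded set outside which all members of $\mathcal F$ agree. Let $l_0$ be the least integer with $4^{l_0}\ge k^3$. The levels are $l=l_0,\dots,I$. Set
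\[
\mu=\frac1{I+1},\qquad\delta_l=\frac{\mu}{10\sqrt p\,2^l},\qquad s_l=\frac{\delta_l}{16I}.
\]
For large $k$ we have $\delta_{l_0}\ge1/(80k^3)\ge\chi$. Level $l$ uses $p$ coarse, $p$ medium and $p$ fine grids, of widths
\[
h_1=\frac{\delta_l}{16\chi\sqrt k},\qquad h_2=\frac{h_1}{4p^3},\qquad h_3=\frac{h_2}{4p}.
\]
Each random choice below uses fresh randomness.

\paragraph{Step 1: noisy labels.}
For each coarse cell $U$ of level $l$, let $Y_U$ be the oracle's answer at the center of $U$ with parameter $s_l$. If its error exceeds $\delta_l/16$, replace it by the exact value. Also give $U$ the \emph{margin}
\[
r_U=\min\{2h_2+E_U,\ 2p^2h_2\},\qquad E_U\text{ exponential with mean }2ph_2 .
\]
The \emph{owner} of a medium cell $Z$ is the first coarse cell $U$, in the order of the grids, that contains the center of $Z$ at depth at least $r_U$. An owner exists by Lemma~\ref{lem:grid}, because $r_U\le h_1/(2p)$. The random margins will keep an algorithm from finding many owners in one place and averaging out their noise.

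The \emph{label} of $Z$ is its owner's value $Y_U$, rounded to the nearest multiple of $\delta_l/8$. Noise, rounding and the two cell diameters each contribute an error of at most $\delta_l/16$. Thus
\begin{equation}\label{eq:label}
|\mathrm{label}(Z)-\phi(\theta)|\le\delta_l/4\qquad(\theta\in Z).
\end{equation}
For a given $Z$, at most $8\cdot2^I+5\le4^k$ labels are possible. Identify them with distinct elements of the field $\mathbb F$ of order $4^k$.

\paragraph{Step 2: two layers of secret sharing.}
Fix distinct nonzero elements $\zeta_1,\dots,\zeta_p\in\mathbb F$. For each medium cell $Z$, draw a uniformly random polynomial $\pi_Z$ of degree at most $k$ whose constant term is the label of $Z$. Its \emph{shares} are the values $\pi_Z(\zeta_i)$. Whatever the label, any $k$ shares are independent and uniform. Polynomials with different labels agree in at most $k$ shares.

Keep only the finitely many fine cells that meet $X$. The \emph{message} of a fine cell $E$ in grid $i$ lists $\pi_Z(\zeta_i)$ for all medium cells $Z\supseteq E$ of the same level. It has at most $2kp=8k^2\le4^l/4$ bits. Encode it by Lemma~\ref{lem:code} into a \emph{block} of $4^l$ bits. Also encode the index of $\phi$ in $\mathcal F$ into a \emph{master block} of $p4^I$ bits.

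Call the positions in these blocks \emph{slots}. Let $n_0$ be their number, and let $\omega\in\{0,1\}^{n_0}$ be the resulting bit string.

\paragraph{Step 3: the game.}
Each master slot $a$ has weight $w_a(\theta)=\mu/(p4^I)$. A slot $a$ of a fine cell $E$ at level $l$ has weight
\[
w_a(\theta)=\frac{\mu}{p4^l}\,\Pr(\theta+\xi\in E),
\]
where $\xi$ has independent coordinates with the symmetric triangular density on $[-h_3/(2p),h_3/(2p)]$. These weights are deterministic and continuously differentiable. The probability equals one if $E$ is deep at $\theta$. Each level, and the master block, has total weight at most $\mu$. Hence $\sum_aw_a\le1$.

Translating $\xi$ by $v$ changes its density by at most $4p\|v\|_1/h_3$ in $L^1$. So the weight vector of level $l$ has Lipschitz constant at most
\[
\sqrt{p4^l}\cdot\frac\mu{p4^l}\cdot\frac{4p\sqrt k}{h_3}=\frac{40p\sqrt k\,\delta_l}{h_3}=\O(\chi k^6).
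\]
There are at most $k$ levels. The full vector $w$ thus has Lipschitz constant $\O(\chi k^{13/2})$, which is at most $1/3$ for large $k$.

Create two resources $(a,0)$ and $(a,1)$ for each slot, both with target load $w_a(\theta)$. Add $n_0$ slack resources, each with target load $(1-\sum_aw_a(\theta))/n_0$. At load $u$, a resource costs $1+u$ minus its target. The strategy set $\mathcal S$ consists of the singletons $\{(a,\omega_a)\}$ and the slack singletons. The costs do not depend on $\omega$.

Let $y_\omega(\theta)$ put the target load on each available resource and zero on the others. Its total mass is one, and all available resources then cost $1$. It is therefore the equilibrium. By Cauchy--Schwarz, the vector of slack targets is $(1/3)$-Lipschitz. Hence the vector of all targets is $1$-Lipschitz, and $y_\omega$ is $(1/2)$-Lipschitz. The potential has identity Hessian in $y$. This gives $\alpha=L_{f,2}=1$ and $r=D=\sqrt2$.

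\paragraph{Step 4: one leader objective for all realizations.}
Let $\Omega$ be the finite set of pairs $(\phi,\omega)$ that the construction can produce. We claim that any two of them satisfy
\begin{equation}\label{eq:separation}
|\phi(\theta)-\phi'(\theta)|\le\|y_\omega(\theta)-y_{\omega'}(\theta)\|\qquad(\theta\in\R^k).
\end{equation}
Each slot on which $\omega$ and $\omega'$ differ adds $2w_a(\theta)^2$ to the squared distance. We may assume that the left side is positive, so that $\theta\in X$ and $\phi\ne\phi'$. By Lemma~\ref{lem:code}, the master block alone then makes the distance at least $\delta_I$.

If the left side exceeds $\delta_I$, it lies in $(\delta_l/2,\delta_l]$ for some level $l$. Take a medium cell $Z$ of that level which is deep at $\theta$. Its two labels differ, by \eqref{eq:label}. At least $3k$ fine cells, from distinct grids, are deep at $\theta$, and all of them lie inside $Z$. At least $2k=p/2$ of them carry different messages in the two realizations. The squared distance is therefore at least
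\[
\frac p2\cdot\frac{4^l}{100}\cdot2\Big(\frac\mu{p4^l}\Big)^2=\delta_l^2 ,
\]
which proves \eqref{eq:separation}. Now define
\[
F(\theta,y)=\min_{(\phi',\omega')\in\Omega}\big\{\phi'(\theta)+\|y-y_{\omega'}(\theta)\|\big\}.
\]
This function does not depend on the realized pair, and it is $1$-Lipschitz in each argument. By \eqref{eq:separation}, $F(\theta,y_\omega(\theta))=\phi(\theta)$. This proves part~1.

\paragraph{Step 5: simulating the LMO.}
We reveal the random construction only as it is needed. The rules for bits, shares and labels are as follows.

\emph{Bits.} To answer an LMO call, scan the resources in increasing order of query weight and return the first available one. When the scan meets a slot whose bit is undetermined, \emph{read} it by drawing a fair bit. Once $\lfloor M/100\rfloor$ slots of a block of size $M$ have been read, \emph{open} the block: obtain its message, and draw the remaining bits from their conditional law. Abort if the master block has to be opened.

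\emph{Shares.} Opening a fine cell requires the shares in its message. For an unopened medium cell, draw each new share uniformly. Once $k$ fine cells inside a medium cell have been opened, open the medium cell: obtain its label, and draw its polynomial conditionally on the shares already drawn.

\emph{Labels.} Keep a list of \emph{anchors} at each level. Suppose that a medium cell is opened, and that its center $x$ is at $\ell_\infty$ distance more than $h_2$ from all anchors of its level. Then make $x$ an anchor, and examine the $p$ coarse cells containing $x$ in order. For such a cell $U$, let $d$ be the depth of $x$ in $U$.
\begin{itemize}
\item Test whether $r_U\le d+h_2$. If so, reveal $r_U$ and $Y_U$, unless they are already known.
\item If $r_U\le d-h_2$, stop the examination.
\end{itemize}
This determines the label of every medium cell whose center $x'$ has $\|x'-x\|_\infty\le h_2$. Indeed, margins exceed $h_2$. So a coarse cell containing $x'$ at depth at least $r_U$ also contains $x$, and passes the test if it is examined. A cell that stops the examination contains $x'$ at depth at least $r_U$, so no later cell can be the owner. Every opened medium cell is within $h_2$ of an anchor, so its label is available.

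These rules produce the correct joint law until an abort. Given the messages, the blocks are independent. Any $\lfloor M/100\rfloor$ adaptively chosen bits of a block are uniform whatever its message, since each complete sequence of answers fixes that many positions and has probability $2^{-\lfloor M/100\rfloor}$. The same argument applies to the polynomials, given the labels. In particular, the transcript depends on the margins and on the values $Y_U$ only through the tests and revelations in the last rule.

\paragraph{Step 6: the price of the simulation.}
Each read ends its scan with conditional probability $1/2$. The expected total number of reads is therefore at most $2Q$. Let $R_l$ count the reads at level $l$. At most $200R_l/4^l$ fine cells of this level are opened. The medium cells centered at anchors are disjoint, and each contains $k$ opened fine cells. So the number $A_l$ of anchors satisfies
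\begin{equation}\label{eq:anchors}
A_l\le\frac{200R_l}{k4^l}.
\end{equation}

Each newly revealed coarse cell is of at least one of three types.
\begin{enumerate}
\item It stops the examination. There is at most one such cell per anchor.
\item It has $2h_2+E_U\in(d-h_2,d+h_2]$. Before the test, the transcript gives at most a lower bound on $E_U$. By memorylessness, this event has conditional probability at most $2h_2/(2ph_2)=1/p$.
\item Its margin was truncated. When the cell is examined for the first time, this event has conditional probability $e^{-(p-1/p)}\le1/p$.
\end{enumerate}
At most $p$ cells are examined per anchor. The expected number of values $Y_U$ revealed at level $l$ is thus at most $3\E A_l$. Since $s_l^{-2}=\O(I^4k4^l)$, inequality \eqref{eq:anchors} bounds their expected total price by
\[
\sum_l3s_l^{-2}\,\E A_l=\O\Big(I^4\sum_l\E R_l\Big)=\O(I^4Q).
\]
For large $k$, it also bounds their expected number by $Q$.

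The simulator obtains each revealed $Y_U$ from the noisy oracle. It omits the replacement in Step~1, and aborts on an impossible label or before its price would exceed $C_1I^4Q$. Its output can differ from that of the LMO algorithm in only three ways.
\begin{itemize}
\item The master block has to be opened. This has probability at most $400Q/(p4^I)\le100/k$.
\item A revealed value should have been replaced. By \eqref{eq:noise}, this has probability at most $4Qe^{-I^2/2}\le4^{I+1}e^{-I^2/2}$.
\item The price limit is reached. By Markov's inequality, this has probability at most $1/20$ for a suitable $C_1$.
\end{itemize}
Since $4^I\ge k^3$, these probabilities sum to at most $1/10$ for large $k$. This proves part~2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take the family from Proposition~\ref{prop:noisy} and set $I=\lceil3\log_2(1/(\rho\epsilon))\rceil$. By \eqref{eq:range}, we have $I\le k$ and $4^I\ge(\rho\epsilon)^{-6}\ge\max\{k^3,\log_2|\mathcal F|\}$. Proposition~\ref{prop:embed} then provides games that satisfy part~1.

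We may assume $C_1\ge1$. Put $Q=c_1k^2\Delta/(C_1I^4\rho^3\epsilon^3)$, so that $Q\le4^I$. Suppose that an algorithm achieves $\mathcal R_\rho(\widehat\theta)\le\epsilon$ with probability at least $1/2$, using at most $Q/10$ LMO calls in expectation. Stop it before it exceeds $Q$ calls. By Markov's inequality, it still succeeds with probability at least $2/5$. Its simulation has price at most $c_1k^2\Delta(\rho\epsilon)^{-3}$ and succeeds with probability at least $3/10$. This contradicts Proposition~\ref{prop:noisy}.
\end{proof}

\end{document}
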